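\documentclass[a4paper,10pt]{article}

\usepackage{fullpage}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\mbx}{\mathbf{x}}
\newcommand{\mcX}{\mathcal{X}}
\newcommand{\mcY}{\mathcal{Y}}
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\mcG}{\mathcal{G}}
\newcommand{\mcS}{\mathcal{S}}
\newcommand{\mcQ}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tf}{\tilde{f}}
\newcommand{\tg}{\tilde{g}}
\newcommand{\ts}{\tilde{s}}
\newcommand{\Lsur}{\tilde{L}^{ask}}
\newcommand{\Lzo}{L^{ask}_{0-1}}
\newcommand{\Esur}{\tilde{\mathcal{E}}}
\newcommand{\Ezo}{\mathcal{E}_{0-1}}
\newcommand{\indicator}[1]{\mathbb{I}_{\{#1\}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\title{One Factor Is Enough: A Short Proof of\\ Realisable Consistency for Learning to Ask}
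\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Learning to Ask (LtA) trains a standard classifier, a classifier enriched with expert feedback, and a selector that chooses between them.
Its main guarantee, due to Pugnana et al., is that the surrogate loss for joint training is realisable-consistent.
The original proof goes through six cases, a conditioning on the selector, and four limits.
We give a proof of a few lines that treats the surrogate one summand at a time.
Each summand is a product of two numbers in $[0,1]$.
A mistake keeps both factors of one summand large, while scaling a perfect system sends one factor of every summand to zero.
Like the original proof, ours needs the perfect system not to owe its success to tie-breaking.
We show that the theorem is false without this convention, and that the convention can be dropped for models with output biases.
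\end{abstract}

\section{Introduction}
\label{sec:introduction}

A human expert often knows things that a Machine Learning (ML) model cannot see, but consulting the expert takes time.
A model that reads a scan, for instance, may settle most cases alone and need the physician's notes for the rest.
The Learning to Ask (LtA) framework of \citet{pugnana2025} captures this situation with three components: a standard predictor, an enriched predictor that also receives the expert's feedback, and a selector.

The three components can be trained together on a surrogate loss.
The main theorem of \citep{pugnana2025}, their Theorem~2, justifies this: if the model classes are closed under scaling and contain a system that never errs, then minimising the surrogate finds such a system.

The original proof is long for two reasons.
First, it compares the surrogate with the true loss by going through the joint outcomes of the three components.
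Second, it scales up a perfect system, conditions on the selector's decision, and evaluates the resulting limits one by one.

In this paper we show that neither decomposition is needed.
The surrogate consists of two copies of one expression, a prediction loss times a selection weight.
It suffices to study that expression once, without ever comparing the two predictors.
Table~\ref{tab:comparison} shows what this removes.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Step & Proof in \citep{pugnana2025} & This paper\\
\midrule
A mistake is costly & six joint outcomes & keep one summand\\
A perfect system is cheap & conditioning, then four limits & one factor per summand vanishes\\
Passing to expectations & monotone convergence in each region & bounded convergence, once\\
\bottomrule
\end{tabular}
\caption{\textbf{The two proofs of realisable consistency.}}
\label{tab:comparison}
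\end{table}

\paragraph{Our contributions.}
First, we identify a convention on ties that the original proof uses silently, and we show by example that the theorem needs it (Section~\ref{sec:ties}).
Then, we give the short proof (Theorem~\ref{thm:consistency} and Appendix~\ref{app:consistency}).
It covers all the losses and model classes of the original statement, applies to approximate minimisers too, and uses no outside result but the bounded convergence theorem.
Lastly, the same argument determines exactly when the best surrogate risk is zero, and handles ties for models with output biases (Proposition~\ref{prop:ties}).
For completeness, we also derive the other theorem of \citep{pugnana2025}, on optimal selection, by a classical argument (Theorem~\ref{thm:selection}).
Theorems~\ref{thm:selection} and~\ref{thm:consistency} keep their original numbers.

\section{Background}
\label{sec:background}

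An example $(\mbx,h,y)\sim P$ consists of features $\mbx\in\mcX$, expert feedback $h\in\mcH$, and a label $y\in\mcY=\{1,\dots,K\}$, where $K\ge2$.
A \emph{system} is a triple $q=(\tf,\tg,\ts)\in\mcQ=\mcF\times\mcG\times\mcS$ of measurable score functions
\[
\tf:\mcX\to\R^K,\qquad \tg:\mcX\times\mcH\to\R^K,\qquad \ts:\mcX\to\R .
\]
The predictions $f(\mbx)$ and $g(\mbx,h)$ are labels of highest score, and the selector is $s(\mbx)=\indicator{\ts(\mbx)>0}$.
The true loss is
\[
\Lzo=\indicator{f(\mbx)\ne y}\indicator{s(\mbx)=0}+\indicator{g(\mbx,h)\ne y}\indicator{s(\mbx)=1}.
\]
We write the softmax of $z\in\R^K$ as
\begin{equation}
\sigma_y(z)=\frac{1}{1+\sum_{k\ne y}e^{z_k-z_y}}.
\label{eq:softmax}
\end{equation}
Given a prediction loss $\ell$ and a selection loss $\ell^s$, the joint surrogate of \citep{pugnana2025} is
\begin{equation}
\Lsur=\ell\big(\sigma_y(\tf(\mbx)),y\big)\,\ell^s\big(-\ts(\mbx)\big)
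+\ell\big(\sigma_y(\tg(\mbx,h)),y\big)\,\ell^s\big(\ts(\mbx)\big).
\label{eq:surrogate}
\end{equation}
Let $\Ezo(q)$ and $\Esur(q)$ be the expectations of the two losses, and let $\Esur^*=\inf_{q\in\mcQ}\Esur(q)$.

A class is \emph{closed under scaling} if it contains all real multiples of its members.
The surrogate is \emph{realisable $\mcQ$-consistent} if the existence of a zero-error system in $\mcQ$ forces $\Ezo(\hat q)=0$ for every minimiser $\hat q$ of $\Esur$.\footnote{This is the usual definition \citep{mozannar2023,mao2024realizable}, and the conclusion reached by the proof in \citep{pugnana2025}. The definition printed in \citep{pugnana2025} asks for $\Esur(\hat q)=0$ instead. We prove both conclusions.}

\paragraph{Further related work.}
Realisable consistency for classes closed under scaling goes back to \citet{long2013}.
The standard plan is to bound the true loss by a multiple of the surrogate and to drive the surrogate risk to zero by scaling; see also \citet{zhang2020}.
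We keep this plan and claim no credit for it.
Our contribution is the way its two steps are carried out.

For Learning to Defer, where the expert is fixed, realisable-consistent losses were given by \citet{mozannar2023} and \citet{mao2024realizable}.
The latter proof is the model for that of \citep{pugnana2025}, and it too conditions on the decision to defer.
Surrogates built from products, as in Eqn.~(\ref{eq:surrogate}), come from learning with rejection \citep{cortes2016}.
\citet{mao2024predictor} prove their realisable consistency when a constant cost takes the place of the second predictor.
Dominated convergence is used for the scaling step in \citep{mao2024score}.

\paragraph{Other consistency guarantees.}
Later work on related models studies Bayes-consistency.
\citet{liu2026} establish it for hinge losses that train several classifiers together with a router.
\citet{montreuil2026} show that it can fail for products of routing and advice losses.
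These results concern other losses and unrestricted classes.
We know of no proof of Theorem~\ref{thm:consistency} besides the original one.

\section{On the Role of Ties}
\label{sec:ties}

A system can be right merely because a tie is broken in its favour, and scaling does not separate tied scores.
The proof in \citep{pugnana2025} sets this possibility aside at two points.
For the zero-error system $q^*$, it passes from $s^*(\mbx)=0$ to $\ts^*(\mbx)<0$, which excludes a tie in the selector.
It also lets the loss of the selected predictor tend to zero under scaling, which excludes a tie between $y$ and another label.

Both exclusions are needed.
Let $\mbx$ be uniform on $\{2,-1\}$, let $h$ be constant, and let $\mcY=\{1,2\}$, with ties resolved in favour of label $1$.
Take $\ell^s(v)=\phi(v)=1/(1+e^{-v})$.
In the following examples the classes are obtained by letting $a,b,r$ range over $\R$, so they are closed under scaling.
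The losses satisfy conditions $(a)$ and $(b)$ of Theorem~\ref{thm:consistency} below.
\begin{itemize}
\item \emph{A tie between labels.}
Let $y=1$ always, $\ell(v,y)=1-v$, $\tf=(a\mbx,0)$, $\tg=(b\mbx,0)$ and $\ts=r$.
The system with $a=b=0$ and $r=-1$ never errs.
\item \emph{A tie in the selector.}
Let $y=2$ always, $\ell(v,y)=\max\{0,\frac34-v\}$, $\tf=(0,a)$, $\tg=(0,0)$ and $\ts=-r\mbx$.
The system with $a=1$ and $r=0$ never errs.
\end{itemize}
In each example the surrogate risk has minimisers, and every one of them errs with probability $\frac12$.
The calculation is in Appendix~\ref{app:examples}.
Thus the theorem is false if zero error may depend on tie-breaking, and in the next section we make the convention explicit.

\section{Guarantees for Learning to Ask}
\label{sec:lta}

We begin with fixed predictors.
Let $\ell^f$ and $\ell^g$ denote their losses on a random example, assumed integrable.
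For a budget $\beta\in[0,1]$, the selection problem is
\begin{equation}
\min_{s:\mcX\to[0,1]}\ \E\big[(1-s(\mbx))\,\ell^f+s(\mbx)\,\ell^g\big]
\qquad\text{s.t.}\quad \E[s(\mbx)]\le\beta,
\label{eq:budget}
\end{equation}
where $s$ ranges over measurable functions.

\begin{theorem}[\citet{pugnana2025}]
\label{thm:selection}
Suppose that $\Delta=\E[\ell^f-\ell^g\mid\mbx]$ has a continuous distribution function, and let $\tau=\inf\{\lambda\ge0:P(\Delta>\lambda)\le\beta\}$.
Then $s^*=\indicator{\Delta>\tau}$ solves the problem in Eqn.~(\ref{eq:budget}).
\end{theorem}

In words, the budget goes to the inputs on which feedback helps most, as in the triage rule of \citet{okati2021}.
Appendix~\ref{app:selection} replaces the Lagrangian duality of the original proof by the comparison argument of \citet{neyman1933}.

\subsection{How to Prove Consistency One Branch at a Time}
\label{sec:branches}

On a given example, a system has two \emph{branches},
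\[
(z,u)=\big(\tf(\mbx),-\ts(\mbx)\big)\qquad\text{and}\qquad (z,u)=\big(\tg(\mbx,h),\ts(\mbx)\big).
\]
The selected branch always has $u\ge0$.
By Eqn.~(\ref{eq:surrogate}), $\Lsur$ is the sum over the two branches of
\begin{equation}
T(z,u)=\ell\big(\sigma_y(z),y\big)\,\ell^s(u).
\label{eq:term}
\end{equation}
Call a branch \emph{safe} if
\[
u<0\qquad\text{or}\qquad z_y>z_k\ \text{ for all }k\ne y,
\]
that is, if it cannot be selected or cannot be wrong.
Both branches are safe exactly when the system is correct however its ties are broken.
Accordingly, we call $P$ \emph{realisable} if both branches of some $q^*\in\mcQ$ are almost surely safe.
Every zero-error system without the two ties of Section~\ref{sec:ties} has this property, so we cover every distribution that the original proof covers.

\begin{theorem}[\citet{pugnana2025}, with the convention on ties made explicit]
\label{thm:consistency}
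Let $\mcF$, $\mcG$ and $\mcS$ be closed under scaling, and suppose that
\begin{itemize}
\item[$(a)$] for every $y$, the function $\ell(\cdot,y):[0,1]\to[0,1]$ is non-increasing, is positive at $\frac23$, and tends to $0$ at $1$;
\item[$(b)$] $\ell^s$ is monotone, tends to $0$ at $-\infty$ and to $1$ at $+\infty$, and satisfies $\ell^s(v)+\ell^s(-v)=1$.
\end{itemize}
Put $c=\min_y\ell(\frac23,y)>0$.
If $P$ is realisable, then $\Esur^*=0$ and
\[
\Ezo(q)\le\frac2c\,\big(\Esur(q)-\Esur^*\big)\qquad\text{for every }q\in\mcQ.
\]
In particular, every minimiser $\hat q$ of $\Esur$ satisfies $\Ezo(\hat q)=\Esur(\hat q)=0$.
\end{theorem}

The reason is that the two ways of being safe match the two factors in Eqn.~(\ref{eq:term}).
Scaling a safe branch sends one of its factors to zero, whereas the factors of an unsafe branch are at least $c$ and $\frac12$.
Appendix~\ref{app:consistency} gives the complete proof.
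The inequality also shows that $\Ezo$ tends to zero along every minimising sequence.
This matters for strictly positive surrogates, such as the one with $\ell(v,y)=1-v$, for which the infimum $0$ is never attained.

The same two observations explain the effect of ties.
The following result is not needed for Theorem~\ref{thm:consistency}.

\begin{proposition}
\label{prop:ties}
Assume closure under scaling, $(a)$ and $(b)$, and let $P$ be any distribution.
\begin{itemize}
\item[$(i)$] Let $\rho(q)$ be the probability that $q$ has an unsafe branch. Then
\[
\frac c2\,\inf_{q\in\mcQ}\rho(q)\ \le\ \Esur^*\ \le\ \inf_{q\in\mcQ}\rho(q).
\]
Moreover, a minimiser of $\Esur$ has zero surrogate risk if and only if $P$ is realisable.
\item[$(ii)$] Suppose that ties between labels go to the smallest label, and that the classes are also closed under adding a constant to any score. Then the conclusions of Theorem~\ref{thm:consistency} hold whenever some $q^*\in\mcQ$ has $\Ezo(q^*)=0$, with or without ties.
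\end{itemize}
\end{proposition}

By $(i)$, no weaker notion of realisability can give a minimiser zero surrogate risk.
Part $(ii)$ applies to affine models and to networks whose last layer is an unconstrained affine map.
The proof is in Appendix~\ref{app:ties}.

\section{Conclusions}

We proved the realisable consistency of the joint LtA surrogate by examining a single product of two bounded factors.
The proof needs no enumeration of joint outcomes and no conditioning.
It also shows which condition on ties the theorem requires, and when output biases make that condition unnecessary.

\paragraph{Limitations and future work.}
The argument uses the boundedness assumed in $(a)$.
For an unbounded loss such as cross-entropy, one factor may grow while the other vanishes, so more care is needed.
Also, like the original theorem, ours concerns population risks.
It does not address finite samples or the behaviour of gradient methods on this non-convex objective.

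\appendix

\section{Proofs}

\subsection{Derivation for the examples}
\label{app:examples}

For $\mbx$ uniform on $\{2,-1\}$, define
\[
R(a)=\E[\phi(-a\mbx)]=\tfrac12-\tfrac12\big(\phi(2a)-\phi(a)\big).
\]
This continuous function is at least $\frac12$ for $a\le0$, is less than $\frac12$ for $a>0$, and tends to $\frac12$ as $a\to\infty$.
It therefore attains its minimum, and does so only at positive arguments.

In the first example, $\Esur=\phi(-r)R(a)+\phi(r)R(b)$.
The weights are positive and sum to one, so the minimisers are the triples in which both $a$ and $b$ minimise $R$.
Then $a,b>0$, so both predictors are right at $\mbx=2$ and wrong at $\mbx=-1$.

In the second example,
\[
\Esur=\max\{0,\tfrac34-\phi(a)\}\,\big(1-R(r)\big)+\tfrac14R(r).
\]
The minimisers are the pairs in which $a\ge\log3$ and $r$ minimises $R$.
Then $r>0$.
At $\mbx=2$ the system selects $f$, which is right.
At $\mbx=-1$ it selects $g$, which outputs the wrong label $1$.

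\subsection{Proof of Theorem~\ref{thm:selection}}
\label{app:selection}

\begin{proof}
If $\tau=\infty$, then $\beta=0$, and every feasible selector equals $s^*=0$ almost surely.
Otherwise, continuity gives $\E[s^*]\le\beta$, with equality if $\tau>0$.
The objective at $s$ is $\E[\ell^f]-\E[s\Delta]$, and $(s^*-s)(\Delta-\tau)\ge0$ pointwise.
Hence every feasible $s$ satisfies
\[
\E[s^*\Delta]-\E[s\Delta]\ \ge\ \tau\,\E[s^*-s]\ \ge\ 0.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:consistency}}
\label{app:consistency}

\begin{proof}
By $(b)$, $\ell^s$ is non-decreasing, takes values in $[0,1]$, and has $\ell^s(0)=\frac12$.
So both factors of $T$ lie in $[0,1]$.

If $q$ errs on an example, its selected branch is unsafe: $u\ge0$, and $z_k\ge z_y$ for some $k\ne y$.
Then $\sigma_y(z)\le\frac12$ by Eqn.~(\ref{eq:softmax}), so $\Lsur\ge T(z,u)\ge c\cdot\frac12$.
Taking expectations gives $\Ezo(q)\le\frac2c\,\Esur(q)$.

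If a branch is safe, then $T(nz,nu)\to0$ as $n\to\infty$, because one factor tends to $0$.
Indeed, either $u<0$ and $\ell^s(nu)\to0$, or $\sigma_y(nz)\to1$ by Eqn.~(\ref{eq:softmax}) and $\ell(\sigma_y(nz),y)\to0$.
Both branches of $q^*$ are almost surely safe, so bounded convergence gives $\Esur(nq^*)\to0$.
Since $nq^*\in\mcQ$, we have $\Esur^*=0$, and the theorem follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ties}}
\label{app:ties}

\begin{proof}
$(i)$ The bound $T(z,u)\ge c/2$ in Appendix~\ref{app:consistency} holds for every unsafe branch, so $\frac c2\rho(q)\le\Esur(q)$ for all $q$.
This gives the lower bound.
It also shows that $\Esur(\hat q)=0$ implies $\rho(\hat q)=0$, so that $P$ is realisable.
The converse is Theorem~\ref{thm:consistency}.

For the upper bound, the surrogate loss of $nq$ tends to $0$ wherever both branches of $q$ are safe.
It is at most $1$ everywhere, since the two selection weights sum to one.
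By bounded convergence, $\Esur^*\le\limsup_n\Esur(nq)\le\rho(q)$.

$(ii)$ The bound $\Ezo(q)\le\frac2c\Esur(q)$ did not use realisability, so it is enough to show $\Esur^*=0$.
Let $q_n\in\mcQ$ have the scores
\[
n^2\tf^*_k-nk,\qquad n^2\tg^*_k-nk\qquad(k\in\mcY),\qquad\qquad n^2\ts^*-n .
\]
The last score tends to $+\infty$ where $s^*=1$ and to $-\infty$ where $s^*=0$.
So the weight of the branch that $q^*$ does not select tends to $0$.
Let $z$ be the score vector of $q^*$ on the branch that it selects.
Almost surely, $y$ is the smallest maximiser of $z$, so $n^2(z_y-z_k)+n(k-y)\to\infty$ for every $k\ne y$.
By Eqn.~(\ref{eq:softmax}) and $(a)$, the prediction loss of $q_n$ on this branch tends to $0$.
Each summand again has a vanishing factor, and bounded convergence gives $\Esur(q_n)\to0$.
\end{proof}

\end{document}
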